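# THE WORST CASE COMPLEXITY OF THE ADAPTIVE MIXING ALGORITHM ON LIPSCHITZ PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adaptive Mixing Algorithm draws a random line through the current point and samples uniformly from the improving part of that line. We ask how many iterations it needs, in the worst case, to achieve $m$-fold improvement on a Lipschitz global optimization problem of fixed dimension $n$. Pure random search needs order $m^n$ iterations, and exact minimization along each line needs at most order $m^{n-1}$. We show that the exponent for the Adaptive Mixing Algorithm lies strictly between these for every $n\ge2$. It is exactly $3/2$ in the plane and exactly $5/2$ in three dimensions. This pattern does not persist: for $n\ge 40$ the exponent lies between $n-2/n$ and $n-2/(n+2)$.

**Key Words:** Random search, global optimization, Hit-and-Run, algorithm complexity.

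## 1 Introduction

Zabinsky and Smith [8] proposed the Adaptive Mixing Algorithm (AMA) as a one-dimensional imitation of pure adaptive search for the problem

$$(P)\qquad \min_{x\in S} f(x),$$

where $S\subset\mathbf R^n$ is a convex body and $f$ is continuous. Their motivation was global optimization, but their analysis covers spherical programs, on which the number of iterations needed for $m$-fold improvement is logarithmic in $m$. They attribute this performance to the steady reduction in volume of the improving region. We ask how much that volume reduction is worth when $f$ is only assumed to be Lipschitz.

Three earlier results frame the question.

(a) Pure adaptive search, which samples the whole improving region, needs $O(\ln m)$ iterations on every Lipschitz program [9]. When $n=1$, AMA is pure adaptive search.

(b) Cartis, Massart and Otemissov [2] bound the probability that a random subspace meets the set of near-optimal points. For lines it is at least of order $m^{-(n-1)}$. Global minimization along each random line therefore needs $O(m^{n-1})$ iterations.

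(c) The classical convergence argument for random search, as in Solis and Wets [5], bounds the probability of success in a single step. For AMA it gives $O(m^n)$ iterations, the rate of pure random search.

To our knowledge, (c) is the best previous bound for AMA on general Lipschitz programs. The analyses of Improving Hit-and-Run [10], of Markov chain implementations of pure adaptive search [4], and of Random Pursuit [6] obtain their fast rates on convex programs. Hesitant adaptive search [1] allows general objectives, but assumes that an improving point is drawn from a fixed measure restricted to the improving region. AMA does not have this property.

We improve the exponent in (c) in every dimension $n\ge2$, and show that the rate in (b) is not attained. Our upper and lower exponents agree for $n=2$ and $n=3$, and differ by less than $4/n^2$ for $n\ge40$. Throughout, $n$ is fixed and $m$ grows.

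## 2 Adaptive Mixing Algorithm

We study the algorithm as formally defined in [8], with exact sampling in Step 2.

**Step 0.** Choose $X_0\in S$ and put $k=0$.

**Step 1.** Draw a direction $d$ from the uniform probability measure $\sigma$ on the unit sphere.

**Step 2.** Let $L_k$ consist of the points $z\in S$ on the line $X_k+\mathbf Rd$ with $f(z)<f(X_k)$. If $L_k$ is empty, repeat Step 1. Otherwise draw $X_{k+1}$ uniformly from $L_k$.

**Step 3.** Increase $k$ by one and go to Step 1.

The set $L_k$ may have many components. A line that passes through the near-optimal points is usually wasted if it also contains a much longer improving segment. We call such a segment a *screen*. Screens slow the algorithm, but landing in one removes volume from the improving region. The exponents below come from the balance between these effects.

## 3 Complexity Analysis

### 3.1 Definitions and Notation

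Let $y_*<y^*$ be the minimum and maximum of $f$. We call $(P)$ a *$\Lambda$-Lipschitz program* if

$$|f(x)-f(z)|\le\Lambda\,(y^*-y_*)\,|x-z|\qquad(x,z\in S).$$

For $m>1$ the *target* is $A=\{x\in S: f(x)\le y_*+(y^*-y_*)/m\}$. As in [8], the iteration count is

$$K_{\alpha,m}=\min\{k\ge1:P(X_k\in A)\ge1-\alpha\},\qquad 0<\alpha<1 .$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,S,\Lambda$ unless stated otherwise. Closed balls are written $B(x,\rho)$.

Let $\ell(x,d)$ be the total length of the improving segments on the line $x+\mathbf Rd$. By polar coordinates, one draw from $x$ produces a point with density

$$p(x,z)=\frac{c_n}{|z-x|^{n-1}\,\ell\big(x,(z-x)/|z-x|\big)},\qquad f(z)<f(x).\tag{1}$$

For the upper bounds we count an empty draw as an iteration that stays at $x$. This can only increase $K_{\alpha,m}$.

Polar coordinates also give the following. If $F\subset B(x,D)$ meets each line through $x$ in length at most $\chi$, then

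$$\sigma\{d: x+\mathbf Rd\text{ meets }F\}\ \ge\ \frac{c\operatorname{vol}F}{D^{n-1}\chi}.\tag{2}$$

Define

$$V(x)=\operatorname{vol}\{z\in S:f(z)<f(x)\},\qquad Q(x)=V(x)-E_xV(X_1),$$

$$\Omega(x,t)=\sigma\{d:\ell(x,d)>t\}.$$

If $x_*$ is a minimizer, then $A$ contains $x_*+(c/m)(S-x_*)$, and hence a ball of radius $c/m$. We can therefore fix $r=c/m$ so that, from every $x\in S$, all lines within angle $r$ of a suitable axis meet $A$ in length at least $r$.

Let $h_0(x)$ be the expected time to reach $A$ from $x$, and put $T=\sup h_0$. Since $p\ge c$ on the improving region, $T\le Cr^{-n}$. Markov's inequality, applied to successive blocks of $\lceil eT\rceil$ iterations, gives

$$K_{\alpha,m}\le\lceil eT\rceil\,\lceil\ln(1/\alpha)\rceil.\tag{3}$$

### 3.2 Upper Bounds

The first lemma says that long improving segments force a loss of volume.

**Lemma 3.1** *For every $x\in S$ and $t>0$,*

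$$P_x\big(V(X_1)\le V(x)/2\big)\ge cV(x),\qquad Q(x)\ge c\,t^n\,\Omega(x,t)^2 .$$

The second lemma produces points from which the algorithm is nearly as slow as possible. At these points long improving segments are rare, and yet the target must be screened.

**Lemma 3.2** *There is a nondecreasing function $H$ of $f(x)$, defined on a set $S'=\{V\le v_0\}$, with the following property. For each $u\in[T/4,T/2)$ there is a point $x_u\in S'\setminus A$ with $H(x_u)>u$ such that:*

1. *$E_{x_u}\big(u-H(X_1)\big)^+\le2$;*
2. *$\operatorname{vol}\{z:f(z)<f(x_u),\ H(z)>u\}\le r^{10}$;*
3. *$\Omega(x_u,t)\le C/(Tt^{n/2})$ for all $t>0$;*
4. *$\ell(x_u,d)>cTr^n$ on a set of directions of measure at least $cr^{n-1}$, all within angle $r$ of one axis.*

Both lemmas are proved in Appendix A.

**Theorem 3.3** *Let $n\ge2$. For every $\Lambda$-Lipschitz program on $S$, every starting point, $m>1$ and $0<\alpha<1$,*

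$$K_{\alpha,m}\le C\,m^{\,n-2/(n+2)}\,\lceil\ln(1/\alpha)\rceil .$$

**Proof:** Properties 3 and 4 give $r^{n-1}\le C\,T^{-1}(Tr^n)^{-n/2}$. Thus $T^{n+2}\le Cr^{-(n^2+2n-2)}$, and (3) applies. ∎

In three dimensions we can say more. The screens are themselves improving regions, so a slow program must screen them in turn. Repeating this argument lowers the exponent from $13/5$ to $5/2$.

**Theorem 3.4** *Let $n=3$ and $\varepsilon>0$. Under the assumptions of Theorem 3.3,*

$$K_{\alpha,m}\le C_\varepsilon\,m^{5/2+\varepsilon}\,\lceil\ln(1/\alpha)\rceil .$$

**Proof:** See Appendix B. ∎

### 3.3 Lower Bounds

For the lower bounds take $S=B(0,11)$ and fix any $X_0$ on its boundary. Call $(P)$ a *modified conical program* if it is a 1-Lipschitz program with $f(x)=|x|$ for $|x|\ge10$ and $f(x)\le10$ elsewhere. Then $f(X_0)=y^*$, the starting condition used in [8]. The programs below depend on $m$.

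The first construction places a row of thin local basins on a line pointing at the target. Each basin screens the target from the one before it.

**Theorem 3.5** *Let $n\ge2$ and $0<\alpha<1$. There is $c=c(n,\alpha)>0$ such that, for every sufficiently large $m$, some modified conical program has*

$$K_{\alpha,m}\ge\begin{cases}c\,m^{3/2}/\sqrt{\ln m}, & n=2,\\ c\,m^{\,n-1/2}, & n\ge3.\end{cases}$$

**Proof:** See Appendices C and D. ∎

In high dimension there is room for many more basins. They can be scattered through space, joined by thin passages, and protected by a second set of screens.

**Theorem 3.6** *Let $n\ge40$ and $0<\alpha<1$. There is $c=c(n,\alpha)>0$ such that, for every sufficiently large $m$, some modified conical program has*

$$K_{\alpha,m}\ge c\,m^{\,n-2/n}.$$

**Proof:** See Appendices C and E. ∎

## 4 Comparisons Between Algorithms

Table 1 collects the bounds on the worst case of $K_{\alpha,m}$ over 1-Lipschitz programs on $B(0,11)$.

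| Dimension | Lower bound | Upper bound |
|---|---|---|
| $n=2$ | $m^{3/2}/\sqrt{\ln m}$ | $m^{3/2}$ |
| $n=3$ | $m^{5/2}$ | $m^{5/2+\varepsilon}$ |
| $4\le n<40$ | $m^{n-1/2}$ | $m^{n-2/(n+2)}$ |
| $n\ge40$ | $m^{n-2/n}$ | $m^{n-2/(n+2)}$ |

Table 1: Worst Case Iteration Count For AMA, Up To Constants, With $n$ And $\alpha$ Fixed

Exact line minimization saves at least a full power of $m$ over pure random search. Uniform sampling of the improving segments saves half a power in dimensions two and three, and a power $2/n+O(1/n^2)$ in high dimension.

These comparisons count iterations. On a multimodal function, Step 2 may require many function evaluations, so the upper bounds do not conflict with the minimax rate of order $m^n$ evaluations for Lipschitz optimization [3].

## 5 Summary

Volume reduction gives the Adaptive Mixing Algorithm a polynomial advantage over pure random search in worst case iteration count on Lipschitz programs. For $n\ge2$ the advantage is much smaller than that of pure adaptive search. The exponent of $m$ is $3/2$ for $n=2$, $5/2$ for $n=3$, and $n-2/n+O(1/n^2)$ for large $n$. We have not determined the exact exponent for any $n\ge4$, nor the factors of lower order for $n=2,3$.

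# Appendix

## A Lemmas 3.1 and 3.2

**Proof of Lemma 3.1:** If $z$ is uniform on the improving region of $x$, then $V(z)$ is stochastically no larger than a uniform variable on $[0,V(x)]$. This remains true when $f$ has flat pieces. The improving points with $V(z)\le V(x)/2$ therefore have volume at least $V(x)/2$. The first inequality follows because $p\ge c$.

For the second, write $\Omega=\Omega(x,t)$. Consider the event that $\ell(x,d)>t$ and $|X_1-x|\ge t/4$. It has probability at least $\Omega/2$, and by (1) the density of $X_1$ on it is at most $Ct^{-n}$. The improving points with $V(z)>V(x)-v$ have volume at most $v$. Take $v=ct^n\Omega$ with $c$ small. Then $V$ falls by at least $v$ with probability at least $\Omega/4$. ∎

**Proof of Lemma 3.2:** Applying Lemma 3.1 to each dyadic range of $V$ shows that the expected time to reach $S'=\{V\le v_0\}$ is at most $C/v_0$. Choose $v_0=4C/T$. The algorithm never leaves $S'$, and $\sup_{S'}h_0\ge3T/4$.

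Put $\kappa=T/(4v_0)=cT^2$, and define on $S'$

$$h=h_0-\kappa V,\qquad H(x)=\sup\{h(z):f(z)\le f(x)\}.$$

Then $h\le H$, $\sup h\ge T/2$, and $H\le0$ on $A\cap S'$.

Fix $u$. The set $\{H>u\}$ is nonempty. Choose $z$ in it so that its points with objective value below $f(z)$ have volume at most $r^{10}$. This is done by taking $f(z)$ equal to the infimum of $f$ on the set if that is attained, and sufficiently close to it otherwise. Now choose $x_u$ with

$$f(x_u)\le f(z),\qquad h(x_u)>\max\{u,\ H(z)-1\}.$$

Property 2 holds, $H(x_u)>u$, and $x_u\notin A$.

Since $h_0(x_u)=1+E_{x_u}h_0(X_1)$, we have $h(x_u)-E_{x_u}h(X_1)=1-\kappa Q(x_u)$. Hence

$$\kappa Q(x_u)+E_{x_u}\big[H(z)-H(X_1)\big]\le2 .$$

The bracket is at least $(u-H(X_1))^+$, which gives property 1. Also $Q(x_u)\le C/T^2$, which gives property 3 by Lemma 3.1.

Property 1 implies $P_{x_u}(X_1\in A)\le8/T$. Consider the directions within angle $r$ of the axis described in Section 3.1. If half of them had $\ell(x_u,d)\le\lambda$, this probability would be at least $cr^{n-1}\cdot r/\lambda$. That is impossible when $\lambda$ is a sufficiently small multiple of $Tr^n$, and property 4 follows. ∎

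## B Theorem 3.4

**Proof:** Let $n=3$ and $0<\varepsilon<1/2$. By (3) and the bound $T\le Cr^{-3}$, it suffices to contradict

$$T\ge r^{-5/2-\varepsilon}$$

for all sufficiently small $r$. Constants may now depend on $\varepsilon$. We write $X\gtrsim Y$ for $X\ge c(\ln 1/r)^{-C}Y$, and put $T_0=Tr^\varepsilon$. The points $x_u$ are counted with multiplicity.

A *system* $(U,\theta,a,t)$ consists of a set $U$ of integers in $[T/4,T/2)$ and three positive numbers. For each $u\in U$ we require an axis through $x_u$ and a set of directions of measure at least $a$, within angle $\theta$ of that axis, on which $\ell(x_u,d)>t$. We also require

$$|U|\gtrsim T,\qquad\theta\ge r,\qquad t\ge cTr^3,\qquad \xi:=at/\theta\ge cTr^4.\tag{4}$$

Property 4 of Lemma 3.2 supplies a system with $\theta=r$ and $a=cr^2$. Every system has $t\le\operatorname{diam}S$, and for small $r$ it satisfies

$$t\ge r^{1/2},\qquad a\ge r^3,\qquad atT_0\ge cT^2r^{5+\varepsilon}\ge cr^{-\varepsilon}.\tag{5}$$

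We show in four parts that every system yields another with $t'\ge r^{-\varepsilon}t$. After $\lceil1/\varepsilon\rceil$ repetitions this contradicts $t\le\operatorname{diam}S$. The number of repetitions is bounded, so the constants in $\gtrsim$ remain bounded.

**Part 1 of proof:** Associate a screen $F_u$ with each point.

With probability at least $a/2$, a draw from $x_u$ uses one of the designated directions and moves at least $t/4$. On this event the density is at most $C/(t|z-x_u|^2)$.

Put $\Delta=16/a$. By property 1, $H(X_1)<u-\Delta$ has probability at most $a/8$. By property 2 and (5), the part of the event on which $H(X_1)>u$ has probability at most $Cr^{10}/t^3\le a/8$. Probability at least $a/4$ remains.

Split the remainder according to dyadic ranges $(s/2,s]$ of $|z-x_u|$, and take the most probable range. Pass to a subset of $U$, still of size $\gtrsim T$, on which $s$ is the same. We obtain $s\ge t/4$ and sets $F_u$ of a common volume

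$$q\gtrsim ats^2 .$$

Each $F_u$ lies in $B(x_u,s)$ and within $\theta s$ of the axis of $u$, and $u-\Delta\le H\le u$ on $F_u$. In particular, no point belongs to more than $2\Delta$ of these sets.

**Part 2 of proof:** Show that the screens are themselves screened.

Suppose that $W\subset U$ has all its points $x_u$ in a ball of radius $D\ge s$, and that $|W|\ge T_0D$. Let $W^+$ and $W^-$ be its largest and smallest $\lfloor|W|/3\rfloor$ elements. For a small constant $c_0$ put

$$t'=c_0\,qT_0^2/\Delta .$$

By (5),

$$t'\gtrsim a^2ts^2T_0^2\gtrsim r^{-2\varepsilon}s^2/t,\tag{6}$$

so $t'\ge r^{-\varepsilon}t$ for small $r$. Call a pair $(u,v)\in W^+\times W^-$ *screened* if at least half of $F_v$ lies on lines through $x_u$ with $\ell(x_u,d)>t'$. We claim that for each $u\in W^+$, at least 99 percent of the pairs $(u,v)$ are screened.

On $F_v$ we have $H\le v\le u-|W|/3$, so every point of $F_v$ improves on $x_u$. Let $Z$ be the part of $\bigcup_{v\in W^-}F_v$ on lines through $x_u$ with $\ell\le t'$. By (1) and property 1,

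$$\frac{c\operatorname{vol}Z}{D^2t'}\le P_{x_u}(X_1\in Z)\le\frac6{|W|}.$$

Therefore

$$\sum_{v\in W^-}\operatorname{vol}(F_v\cap Z)\le C\Delta D^2t'/|W|\le Cc_0\,q|W| .$$

The claim follows for small $c_0$.

Partition space into cubes of side $s$. Call a cube *crowded* if it contains at least $T_0s$ of the points $x_u$.

**Part 3 of proof:** If at least half of the points lie in crowded cubes, construct the next system.

Apply Part 2 to each crowded cube, with $D=s$. The sets $W^+$ together contain $\gtrsim T$ indices. For each such index $u$ choose a screened pair $(u,v)$, and take the new axis at $x_u$ parallel to the axis of $v$.

Classify lines through $x_u$ by their angle with this axis. The first class has angles at most $\theta'=\theta$. The others have angles in $(\theta'/2,\theta']$, for $\theta'=2\theta,4\theta,\dots$. In one class, the lines with $\ell>t'$ contain a part of $F_v$ of volume $\gtrsim q$. Each line of that class meets $F_v$ in length at most $C\theta s/\theta'$. By (2), these directions have measure

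$$a'\gtrsim\frac{q\theta'}{\theta s^3}\gtrsim\frac{\xi\theta'}s .$$

Pass to a set $U'$ of $\gtrsim T$ indices with the same $\theta'$. By (6), $a't'/\theta'\gtrsim\xi r^{-2\varepsilon}s/t$, so $a't'/\theta'\ge\xi$ for small $r$. Thus $(U',\theta',a',t')$ is a system.

**Part 4 of proof:** Show that the remaining case is impossible.

Discard the points in crowded cubes, leaving $\gtrsim T$ points. Put $\beta=\varepsilon/2$. Among balls with radius $D\in[s,2\operatorname{diam}S]$, choose one that maximizes $|W|/D^{1+\beta}$, where $W$ indexes the remaining points in the ball. This choice is borrowed from the "two ends" reduction for Kakeya problems [7].

Comparison with a ball containing $S$ gives $|W|\gtrsim TD^{1+\beta}$. Since $D\ge r$, it follows that $|W|\ge r^{-\varepsilon/4}T_0D$, and Part 2 applies. No remaining cube is crowded, so $|W|\le C(D/s)^3T_0s$. Hence $(D/s)^2\ge cr^{-\varepsilon/4}$, which tends to infinity.

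By maximality,

$$\text{a ball of radius }D'\in[s,D]\text{ contains at most }|W|(D'/D)^{1+\beta}\text{ of the points.}\tag{7}$$

Consequently at most $C\delta^\beta|W|$ points of $W$ lie within $\delta D$ of any given line. Fix the constant $\delta$ so that this is at most $|W|/100$.

Choose $u_1,u_2\in W^+$ and $v\in W^-$ independently and uniformly. With probability greater than $1/2$, all of the following hold:

- both pairs $(u_i,v)$ are screened;
- both points $x_{u_i}$ are at least $\delta D$ from the axis of $v$;
- $x_{u_2}$ is at least $\delta D$ from the line through $x_{u_1}$ and $x_v$.

Fix $u_1,u_2$ for which these conditions hold on a set $W'$ of at least $|W|/8$ indices $v$.

Let $v\in W'$. Any line from $x_{u_i}$ to $F_v$ makes an angle of at least $c$ with the axis of $v$, so it meets $F_v$ in length at most $C\theta s$. By (2), the double cone of angle $Cs/D$ about $x_v-x_{u_i}$ contains directions with $\ell>t'$ of measure at least $cq/(\theta sD^2)$. By property 3, all directions with $\ell>t'$ have total measure at most $C/(Tt^{3/2})$. A maximal disjoint family of these cones therefore has at most

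$$J=\frac{C\theta sD^2}{q\,Tt^{3/2}}$$

members. It follows that, for each $i$, all the points $x_v$ with $v\in W'$ lie within $Cs$ of at most $J$ lines through $x_{u_i}$.

By the third condition, the two lines assigned to a point $x_v$ make an angle of at least $c$. These points are therefore covered by $J^2$ balls of radius $Cs$. Now (7) gives $J^2\ge cD/s$. Since $D\le C$,

$$\frac1{Tt^{3/2}}\ge\frac{cq}{\theta s^{3/2}}\gtrsim\xi s^{1/2}\gtrsim\xi t^{1/2}.$$

Thus $1\gtrsim T\xi t^2$. But (4) gives $T\xi t^2\ge cT^4r^{10}\ge cr^{-4\varepsilon}$, a contradiction for small $r$. ∎

## C Layered Programs

In the remaining appendices $S=B(0,11)$, $X_0$ is a fixed boundary point, and $r=3/m$. We first build discontinuous objectives and then make them Lipschitz.

Let $G_1,\dots,G_J\subset B(0,9)$ be compact sets with boundaries of measure zero, where $G_J=B(b,r)$. Let $\psi_j:S\to[0,1/2]$ be Lipschitz, with nonzero gradient almost everywhere on $G_j$, and take $\psi_J(x)=\frac12\min\{|x-b|/r,1\}$. Put $G_0=S$ and $\psi_0(x)=|x|$.

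The *layer* of $x$ is the largest $j$ with $x\in G_j$. The *layered objective* is $g(x)=\psi_j(x)-j$ for that $j$, so every later layer improves on every earlier one. When AMA runs on $g$, the iterates after $X_0$ have densities, and almost surely every line drawn has $\ell>0$.

**Lemma C.1** *Let $r\le1/2$. If AMA on $g$ reaches $G_J$ within $k$ iterations with probability less than $1-\alpha$, then some modified conical program has $K_{\alpha,m}>k$.*

**Proof:** Define the Lipschitz functions

$$g_M(x)=\min_{0\le j\le J}\big\{\psi_j(x)-j+M\operatorname{dist}(x,G_j)\big\}.$$

For each $x$ we have $g_M(x)=g(x)$ once $M$ is large. On any line with $\ell>0$ for $g$, the uniform laws on the improving sets therefore converge in total variation. By dominated convergence and induction, so do the laws of the first $k$ draws. In particular, the probability of an empty draw tends to zero. Fix $M\ge J+11$ so large that the hypothesis also holds for $g_M$.

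For $|x|\ge10$ we have $g_M(x)=|x|$, and elsewhere $g_M\le10$. Also $g_M<-J+1/2$ exactly on the interior of $G_J$, where $g_M(x)=|x-b|/(2r)-J$.

Let $\varphi$ be continuous and increasing, equal to the identity above $10$, with slope $2r$ below $-J+1/2$ and a very small positive slope in between. Then $f=\varphi\circ g_M$ has Lipschitz constant one and $1\le y^*-y_*\le2$. Outside $G_J$ we have $f\ge y_*+3/m$, so $A\subset G_J$. Finally, AMA has the same law for $f$ as for $g_M$. ∎

**Lemma C.2** *(a) From any $x\ne0$ in layer 0, with probability at least $c$ the next point leaves layer 0 or has norm at most $|x|/2$.*

*(b) Suppose that $\operatorname{vol}(G_1\cup\dots\cup G_J)\to0$ as $r\to0$. For each $\delta>0$ there is $k_0$ such that, for all small $r$, with probability at least $1-\delta$ the point $X_{k_0}$ is in layer 0 and $|X_{k_0}|\le\delta$.*

**Proof:** With probability at least $c$ the line passes within $|x|/4$ of the origin. It then has length at least $|x|/2$ in $B(0,|x|/2)$, while its improving part in layer 0 has length at most $2|x|$. This proves (a).

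The same argument shows that AMA on the function $|x|$ converges to the origin. Put $G=G_1\cup\dots\cup G_J$. The mean length in $G$ of a random line through $x$ is $c_n\int_G|z-x|^{1-n}dz$, which tends to zero. So does the probability that a fixed iterate for $|x|$ lies in $G$. The laws of the first $k_0$ iterates for $g$ and for $|x|$ therefore approach each other in total variation, which proves (b). ∎

## D Theorem 3.5

**Proof:** Put $\chi=\ln(1/r)$ if $n=2$, and $\chi=1$ otherwise. Let

$$\lambda=(r/\chi)^{1/2},\qquad w=12\lambda r,\qquad N=\lfloor1/(4\lambda)\rfloor .$$

Write $x=(x_1,x')$ with $x'\in\mathbf R^{n-1}$. For $1\le j\le N$ define

$$G_j=\{x:|x_1-4(j-1)\lambda|\le\lambda,\ |x'|\le w\},\qquad\psi_j(x)=\tfrac12\min\{|x'|/w,1\}.$$

The last layer is $G_J=B(4e_1,r)$, with $J=N+1$. Slopes of lines are measured relative to the first axis. We run $k=\lfloor\gamma\lambda r^{-n}\rfloor$ iterations, where $\gamma$ is a small constant, and use Lemma C.2 with a small constant $\delta\le1/8$.

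**Part 1 of proof:** The algorithm enters the first half of the row.

From a point $x$ in layer 0 with $|x|\le\delta$, a line meeting some $G_j$ with $j>N/2$ has slope at most $C(|x|+r)$. Such a line is drawn with probability at most $C(|x|+r)$.

By Lemma C.2(a), the norms of the remaining iterates in layer 0 have expected sum at most $C\delta$. Their expected number is at most $C\ln(1/w)$, since $B(0,w)\subset G_1$. The first layer entered therefore has index at most $N/2$, except with probability $C\delta+o(1)$.

**Part 2 of proof:** The algorithm advances slowly.

A line from $G_j$ that meets one of $G_{j+i},\dots,G_N$ has slope at most $12r/i$. The expected advance along the row in one iteration is therefore at most

$$C\sum_{i\le N}(r/i)^{n-1}\le C\chi r^{n-1}.$$

Over $k$ iterations this totals at most $C\gamma\lambda\chi/r\le C\gamma N$. The probability of advancing from the first half of the row to $G_N$ is thus at most $C\gamma$.

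**Part 3 of proof:** The algorithm rarely jumps to $G_J$.

Let $x\in G_j$ with $j<N$. A line from $x$ meets $G_J$ with probability at most $Cr^{n-1}$, and such a line has slope at most $r$. If $|x'|\le w/2$, the line runs through the whole length $2\lambda$ of $G_{j+1}$, because $w/2+6\lambda r=w$. The probability of landing in $G_J$ is then at most $Cr^n/\lambda$. Over $k$ iterations these probabilities total at most $C\gamma$.

Suppose instead that $|x'|>w/2$. Take a ball of radius $w/4$ in $G_j$, centered on the axis, whose center has first coordinate within $w/4$ of $x_1$. Lines from $x$ to this ball have slope at least $1/2$, and so have $\ell\le Cw$. By (1), the next point lies in the ball with probability at least $c$. From then on $|x'|\le w/2$ until the algorithm leaves $G_j$. The expected number of iterations with $|x'|>w/2$ is therefore at most $CN$. They contribute at most $CNr^{n-1}=o(1)$ to the probability of success.

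Altogether, $G_J$ is reached with probability at most $C(\gamma+\delta)+o(1)$. This is less than $1-\alpha$ for small $\gamma,\delta,r$. Since $\lambda r^{-n}=r^{-(n-1/2)}\chi^{-1/2}$, Lemma C.1 completes the proof. ∎

## E Theorem 3.6

**Proof:** Put

$$\lambda=r^{2/n},\qquad N=\lfloor\lambda/r\rfloor,\qquad w=\lambda r,\qquad\eta=r^2 .$$

For a set $F$, let $F^+$ be its closed $\eta$-neighborhood. The last layer is $G_J=B(4e_3,r)$.

Choose *stations* $v_1,\dots,v_N$ in $B(4e_1,1)$ from a cubic grid with spacing $cN^{-1/n}$. The ratio of $\lambda$ to this spacing tends to zero. With $d_{ij}=|v_i-v_j|$, counting grid points in shells gives

$$\sum_{j\ne i}d_{ij}^{1-n}\le CN.\tag{8}$$

**Part 1 of proof:** Construct the screens.

For a convex set $F$ and $0<s\le1/2$, define the convex set

$$\Sigma(v,F,s)=\{v+\tau(z-v):z\in F,\ s\le\tau\le2s\}.$$

If $|x-v|\le\eta$, then direct substitution gives two facts.

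- The line from $x$ to any $z\in F$ has length at least $s|z-x|$ in $\Sigma(v,F,s)^+$.
- Any line from $x$ that meets $\Sigma(v,F,s)^+$ passes within $2\eta/s$ of $F$.

For $1\le i<N$ and $i<j<N$, put

$$B_i=\Sigma(v_i,G_J,\lambda),\qquad E_{ij}=\Sigma(v_i,B_j^+,\lambda^2/d_{ij}).$$

At station $i$, the set $B_i$ screens $G_J$ and the set $E_{ij}$ screens $B_j^+$. All these sets are at distance between $\lambda^2/2$ and $C\lambda$ from $v_i$. The set $B_i^+$ lies within $Cw$ of a segment of length $C\lambda$. The set $E_{ij}^+$ lies within $C\lambda^2w/d_{ij}$ of a planar rectangle with sides $C\lambda^2$ and $C\lambda^3/d_{ij}$.

**Part 2 of proof:** Connect each group of screens to the next station.

For $1\le i<N$, let the $i$th *core* consist of the pieces $B_i$, the sets $E_{ij}$, and the point $v_{i+1}$. Let core 0 consist of the points $0$ and $v_1$. Different cores are at least $\lambda^2/2$ apart.

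Fix an anchor point in each piece. Choose independent uniform points $z_0,\dots,z_{N-1}$ in $B(4e_2,1)$, and join each anchor of core $i$ to $z_i$ by a segment, called a *wire*. Let $\Gamma_i$ be core $i$ together with its wires. There are at most $r^{-2}$ wires in all. For $r\le\rho\le1$, the cores are covered by $Cr^{-2}\rho^{-2}$ balls of radius $\rho$.

A wire meets a given ball of radius $\rho$, at distance $D$ from its anchor, with probability at most $C(\rho/D)^{n-1}$. Take $\rho_1=r^{1/4}$, which is $o(\lambda^2)$. The probability that some wire comes within $\rho_1$ of a core other than its own is at most

$$Cr^{-4}\rho_1^{-2}(\rho_1/\lambda^2)^{n-1}\le Cr^{(n-35)/4}=o(1).$$

Next take $\rho_2=r^{1/2}$. Condition on a value of $z_j$ whose wires stay $\rho_1$ from the other cores. A given wire of $\Gamma_i$, $i\ne j$, then comes within $\rho_2$ of a given wire of $\Gamma_j$ with probability at most $C\rho_2^{-1}(\rho_2/\rho_1)^{n-1}$. The sum over all pairs of wires is at most $Cr^{(n-19)/4}=o(1)$.

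We may therefore fix the $z_i$ so that the sets $\Gamma_i$ are mutually at least $r^{1/2}$ apart. All of them stay a constant distance from $G_J$, and all but $\Gamma_0$ stay at least $1/2$ from the origin.

Every point of $\Gamma_i$ is joined to $v_{i+1}$ by a path in $\Gamma_i$ of length at most 20. Let $\Gamma_i(l)$ be the points for which a path of length at most $l\eta$ suffices. The layers are the sets

$$\Gamma_i(l)^+,\qquad i=0,\dots,N-1,\quad l=\lceil20/\eta\rceil,\dots,0,$$

listed with $i$ increasing and, for each $i$, with $l$ decreasing. They are followed by $G_J$. On these layers let $\psi$ be any nonconstant affine function with values in $[0,1/2]$ on $S$. All the layers together are covered by $Cr^{-4}$ balls of radius $r$, so Lemma C.2 applies. We use it with $\delta\le1/8$, and work from time $k_0$ on the event in part (b).

The algorithm is *at station $i$* when it is in $B(v_i,\eta)=\Gamma_{i-1}(0)^+$. It is *in transit $i$* when it is in $\Gamma_i^+$ but not at station $i+1$. We include layer 0 in transit 0. A *shortcut* is a move from station $i<N$, or from transit $i$, into $G_J$ or into some $\Gamma_j^+$ with $j>i$.

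**Part 3 of proof:** Shortcuts in transit are negligible.

From a point whose layer is $\Gamma_i(l)^+$ with $l\ge1$, the next layer contains a ball of radius $\eta$ within distance $C\eta$. By (1), the algorithm moves to a later layer with probability at least $c\eta$. The expected time remaining in layer 0 is at most $C\ln(1/\eta)$, by Lemma C.2(a). The expected total time in transit is therefore at most $CN\eta^{-2}\le Cr^{-5}$.

At each such iteration, the possible destinations of a shortcut are covered by $Cr^{-4}$ balls of radius $r$, at distance at least $r^{1/2}/2$. The probability of ever taking a shortcut in transit is at most

$$Cr^{-5}\,r^{-4}\,r^{(n-1)/2}=o(1).$$

**Part 4 of proof:** Estimate one iteration at station $i<N$.

All of $\Gamma_i^+$ is improving at this station. We use (8) and the identity $\lambda^n=r^2$ throughout.

*The last layer.* A line meets $G_J$ with probability at most $Cr^{n-1}$, and it then has length at least $\lambda$ in $B_i^+$. The probability of landing in $G_J$ is at most $Cr^n/\lambda$.

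*The sets $B_j^+$, $j>i$.* A line meeting $B_j^+$ has length at least $\lambda^2/2$ in $E_{ij}^+$. By (1), the probability of landing in one of these sets is at most

$$C\sum_{j>i}\frac{\lambda w^{n-1}}{d_{ij}^{n-1}\lambda^2}\le CN\lambda^{n-2}r^{n-1}\le Cr^n/\lambda .$$

*The sets $E_{jl}^+$, $i<j<l$.* Each is covered by $C\lambda d_{jl}/w^2$ balls of radius $\lambda^2w/d_{jl}$. The probability that the line meets any of them is at most

$$C\sum_{j,l}\lambda^{2n-1}w^{n-3}d_{jl}^{2-n}d_{ij}^{1-n}\le CN^2\lambda^{2n-1}w^{n-3}\le Cr^{n+1}/\lambda^2\le Cr^n .$$

*The wires of $\Gamma_j$, $j\ge i$.* Their neighborhoods are covered by $Cr^{-4}$ balls of radius $\eta$, at distance at least $r^{1/2}/2$. The line meets one of them with probability at most $Cr^{-4+3(n-1)/2}\le Cr^n$.

A shortcut therefore has probability at most $Cr^n/\lambda$.

It remains to bound the probability of an ordinary departure into $\Gamma_i^+$. Its wires were covered above. A line meeting $B_i^+$ passes within $2\eta/\lambda\le r$ of $G_J$. A line meeting $E_{ij}^+$ passes within $C\eta/\lambda^2\le w$ of $B_j^+$. An ordinary departure thus has probability at most

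$$Cr^{n-1}+C\sum_{j>i}\lambda w^{n-2}d_{ij}^{1-n}\le Cr^{n-1}+CN\lambda^{n-1}r^{n-2}\le Cr^{n-1}.$$

**Part 5 of proof:** Combine the estimates.

Run $k=\lfloor\gamma\lambda r^{-n}\rfloor$ iterations. A shortcut occurs with probability at most $C\gamma+o(1)$. To reach $G_J$ without one, the algorithm must make an ordinary departure from each of the stations $1,\dots,N-1$. The expected number of such departures is at most $Ckr^{n-1}\le C\gamma N$, so this has probability at most $C\gamma$.

The total probability of reaching $G_J$ is at most $\delta+C\gamma+o(1)$, which is less than $1-\alpha$ for small $\gamma,\delta,r$. Since $\lambda r^{-n}=r^{-(n-2/n)}$, Lemma C.1 completes the proof. ∎
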